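\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Eq}{\mathrm{Eq}}
\newcommand{\Sub}{\mathrm{Sub}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ass}{\leftarrow}

\begin{document}
\title{Schematic Resolution Is Complete with Equality Axioms and Incomplete without Them}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Completeness and Incompleteness of Schematic Resolution}
\institute{}
\maketitle

\begin{abstract}
Refutation schemata are recursive descriptions of infinite families of resolution refutations. Cerna, Leitsch and Lolic showed that a schema governed by a call graph always evaluates to finite refutations. We study the converse, allowing refutations to use auxiliary defined symbols and tautological axioms. Every unsatisfiable schema of quantifier-free formulas has a refutation schema once the equality axioms are added, and two proof symbols suffice. Without these axioms, the calculus is complete for a signature with a constant and a non-nullary predicate symbol if and only if all function symbols are at most unary. Finally, for each positive number of parameters a single call graph serves all refutable schemata. Its case distinctions can be made computable in an oracle exactly if the oracle is high.
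\end{abstract}

\section{Introduction}

An argument by induction can be viewed as a recipe which produces one induction-free proof for every value of its parameters. Proof schemata make this view formal. They arose from the analysis of F\"urstenberg's proof of the infinitude of primes by the method CERES~\cite{BHLRS}. The hardest step in such an analysis is to refute a recursively defined formula by a recursively defined resolution proof. Calculi for this task in the case of one parameter were given in~\cite{DLRW,LPW}.

Cerna, Leitsch and Lolic~\cite{CLL} introduced a much stronger calculus, which handles arbitrary quantifier-free formula schemata, several parameters, and mutual recursion organized by \emph{call graphs}. Their main result \cite[Theorems~1 and~2]{CLL} is that a well-formed schema evaluates to a finite derivation under every parameter assignment. Thus refutable schemata are unsatisfiable. They close by asking whether the method can be complete with respect to a given call graph.

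Later work replaced call graphs by point transition systems~\cite{CLL21} and extracted Herbrand systems from refutation schemata~\cite{LL}. For the related sequent calculus schemata, expressivity has been measured by simulating primitive recursive arithmetic~\cite{LLM25} and a class of cyclic proofs~\cite{LLM26}. Limitations are known for more restricted methods. Condoluci~\cite{Con} gives a propositional schema which defeats a primitive recursive refutation format but yields to mutual recursion, and Hetzl and Vierling~\cite{HV} obtain unprovability results for clause set cycles. Moreover, unsatisfiability is not semi-decidable even for propositional schemata~\cite{ACP}. This last fact does not settle completeness for the calculus of~\cite{CLL}, because being a unifier and being a call graph are semantic conditions there. We know of no earlier completeness or incompleteness theorem for this calculus.

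We strengthen the main result of~\cite{CLL} in three ways. Throughout, refutations may use auxiliary defined symbols and tautological axioms; Section~\ref{sec.calculus} fixes the conventions.
\begin{enumerate}
\item A formula schema is unsatisfiable \emph{if and only if} its conjunction with the equality axioms for a new predicate symbol has a well-formed refutation schema. Two proof symbols and primitive recursive case distinctions suffice (Theorem~\ref{thm.eq}).
\item The equality axioms cannot be omitted. For a signature with a constant and a predicate symbol of positive arity, all unsatisfiable schemata are refutable if and only if no function symbol has arity two or more (Theorem~\ref{thm.arity}). The counterexample consists of three Horn clauses and defeats all call graphs, computable or not.
\item We answer the closing question of~\cite{CLL}, read as asking whether the call graph can be fixed in advance. For every $k\geq1$, one call graph serves all refutable schemata with $k$ parameters. Its case distinctions can be chosen computable in $O\subseteq\Nat$ if and only if $\emptyset''\leq_T O'$. So the halting problem suffices, while decidable case distinctions do not (Theorem~\ref{thm.high}).
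\end{enumerate}
The positive results assert the existence of refutations, much like the completeness of the recursive $\omega$-rule~\cite{Sho}; they do not yield a semi-decision procedure. The proofs borrow several classical ideas: Kalm\'ar's completeness argument~\cite{Kal}, the single unbounded search of Kleene's normal form, the flattening of terms used by Brand~\cite{Bra}, the pebble argument of Paterson and Hewitt~\cite{PH}, and Martin's theorem on dominating functions~\cite{Mar}.

\section{A Motivating Example}\label{sec.example}

Let $a$ be a constant, $f$ a binary function symbol and $P$ a unary predicate symbol. We write $a'$ for $f(a,a)$ and $Q(w,v,u,x)$ for $P(f(w,f(v,f(u,x))))$. Numbers are represented by $\hat c(0)=a$ and $\hat c(s(n))=f(a,\hat c(n))$. Let $H(n)$ be the conjunction of the following clauses, in which $w,v,u,x,y$ are variables:
\begin{align*}
C_1\colon\quad & Q(w,a,u,u),\\
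C_2\colon\quad & Q(w,v,f(u,a),x)\wedge Q(w,v,f(u,a'),y)\to Q(w,f(a,v),u,f(x,y)),\\
C_3\colon\quad & \neg Q(w,\hat c(n),a,w).
\end{align*}
The first two clauses describe the complete binary trees
\[
T(0,u)=u,\qquad T(d+1,u)=f\bigl(T(d,f(u,a)),\,T(d,f(u,a'))\bigr).
\]
Indeed, by induction on $d$ they imply $Q(w,\hat c(d),u,T(d,u))$ for all terms $w$ and $u$. Put $T_\nu=T(\nu,a)$. Taking $d=\nu$, $u=a$ and $w=T_\nu$ contradicts $C_3$. Hence $H(n)$ is unsatisfiable for every value $\nu$ of $n$.

The recursion in this argument is easily described by a call graph. The difficulty lies in the terms. The first argument of $Q$ forces every refutation to contain the whole of $T_\nu$, and no term schema generates all these trees. We prove both claims in Section~\ref{sec.incomplete}. On the other hand, an equality predicate lets a refutation name the subterms of $T_\nu$ by variables. We will see that this removes the obstacle for every formula schema.

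\section{Schematic Language}

We recall the language of~\cite{CLL}. \emph{Numeric terms} are built from parameters, $0$, $s$ and symbols for all primitive recursive functions, such as the predecessor $p$. We identify numbers with numerals. A \emph{global variable} $X$ has a positive arity, and $X(\vec t)$ is a \emph{V-term} if $\vec t$ is a tuple of numeric terms of that length. The V-terms whose arguments are numerals serve as the first-order variables. A variable without index is treated as $X(0)$.

\begin{definition}[schemata]
\emph{Term schemata} are built by ordinary function symbols from V-terms, placeholders $z_0,z_1,\dots$, and expressions $\hat f(\vec X;\vec u;\vec t)$. \emph{Formula schemata} are built by $\neg,\wedge,\vee$ from atoms $P(\vec u)$, a formula variable $\xi$, and expressions $\hat P(\vec X;\vec t)$. Here $\vec X$ are global variables, $\vec u$ term schemata and $\vec t$ numeric terms. The defined symbols have equations
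\begin{align*}
\hat f(\vec X;\vec z;\vec n,0)&=u_B, &
\hat f(\vec X;\vec z;\vec n,s(m))&=u_S\{z_0\ass\hat f(\vec X;\vec z;\vec n,m)\},\\
\hat P(\vec X;\vec n,0)&=F_B, &
\hat P(\vec X;\vec n,s(m))&=F_S\{\xi\ass\hat P(\vec X;\vec n,m)\}.
\end{align*}
All defined symbols in $u_B,u_S,F_B,F_S$ have been defined earlier. Their variables and parameters are among those on the left, except for $z_0$ in $u_S$ and $\xi$ in $F_S$. Placeholders and $\xi$ occur only within definitions.
\end{definition}

Under a parameter assignment $\sigma$, a schema $E$ unfolds to an ordinary term or quantifier-free formula, its \emph{value} $E[\sigma]$. We identify assignments with tuples of numbers and often suppress the arguments $\vec X$. By induction on the definitions, for fixed $E$ the G\"odel number of $E[\sigma]$ is primitive recursive in $\sigma$ and in the G\"odel numbers of any terms substituted for placeholders.

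A formula is \emph{unsatisfiable} if its universal closure is, and a schema is unsatisfiable if all its values are. The word \emph{propositional} indicates that distinct atoms are regarded as independent propositional variables. We write $A\to B$ for $\neg A\vee B$, and $\bot$ for $P_0\wedge\neg P_0$, where $P_0$ is a fixed ground atom. We use Herbrand's theorem in the following form: an unsatisfiable formula over a signature with a constant has finitely many ground instances whose conjunction is propositionally unsatisfiable.

Let $(e)_i$, for $i\geq0$, be the exponent of the $i$-th prime in $e$, with $(0)_i=0$. Every finite sequence is of the form $(e)_0,\dots,(e)_l$, and $(e)_i<e$ for $e>0$. Schemata can be \emph{defined by primitive recursive cases}: introduce a symbol with base case $E_0$ and step case $E_1$, and use a characteristic function as its recursion argument.

\begin{definition}[presentable set]
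A set of terms, or of formulas, is \emph{presentable} if it is contained in the set of values of a single schema.
\end{definition}

We may assume that this schema has just one parameter $e$, by replacing the $i$-th parameter with $(e)_i$. For a set $\cX$ of terms or formulas and a set $\cT$ of terms, let $\cX[\cT]$ consist of all $E\theta$ such that $E\in\cX$ and $x\theta\in\cT\cup\{x\}$ for every variable~$x$.

\begin{proposition}\label{prop.closure}
The following operations preserve presentability, and the presenting schemata are obtained effectively:
\begin{enumerate}
\item finite unions, and applying a fixed function symbol, predicate symbol or connective to the members of given sets;
\item forming all nonempty left-associated conjunctions, or disjunctions, of members of a set;
\item forming all subterms, or all subformulas, of members of a set;
\item forming $\cX[\cT]$ from $\cX$ and $\cT$.
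\end{enumerate}
\end{proposition}

\begin{proof}
(1) For unions use definition by cases. For the rest, rename parameters apart and apply the symbol to the presenting schemata.

(2) If $A(e)$ presents the set, put $\hat P(e,0)=A((e)_0)$ and $\hat P(e,s(m))=\hat P(e,m)\wedge A((e)_{s(m)})$. Disjunctions are treated in the same way.

(3) For each schema $E$, possibly with placeholders or $\xi$, we construct a finite set $\Sub(E)$ of schemata such that every subexpression of a value of $E$ is a value of a member of $\Sub(E)$. We use induction on the latest defined symbol of $E$ and, within that, on the structure of $E$. For V-terms, placeholders and $\xi$ take $\{E\}$. If $E$ is an ordinary symbol or a connective applied to $E_1,\dots,E_l$, take $\{E\}\cup\bigcup_i\Sub(E_i)$.

Let $E=\hat f(\vec X;\vec u;\vec t)$, and write $u_B,u_S$ with the actual global variables $\vec X$. Let $R=\hat f(\vec X;\vec z;\vec n',m')$ with new parameters, and
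\[
\cX_R=\Sub(u_B)\cup\{v\{z_0\ass R\}\mid v\in\Sub(u_S)\}.
\]
A subterm of an instance $v\theta$ is either $v'\theta$ for a subterm $v'$ of $v$, or a subterm of a term in the range of $\theta$. By induction on the value of $m'$, every subterm of a value of $R$ is therefore a value of a member of $\cX_R$. By the same observation we can take
\[
\Sub(E)=\{v\{\vec z\ass\vec u\}\mid v\in\cX_R\}\cup\textstyle\bigcup_i\Sub(u_i),
\]
with the parameters of $v$ renamed apart from those of $\vec u$. Defined predicate symbols are handled likewise, with $\xi$ for $z_0$ and without $\vec z$.

(4) Let $E$ present $\cX$ and have the global variables $Y_1,\dots,Y_l$. Let $u(e)$ present $\cT$ together with all variables $Y_j(\vec\alpha)$. For each non-numeric defined symbol on which $E$ depends, make a new copy for each choice of its global arguments among the $Y_j$. Give the copies the global variables of $u$ and a parameter $d$ as additional arguments, which are passed on unchanged. In $E$ and in the copied equations, use the appropriate copies and replace every V-term $Y_j(\vec t)$ by $u((d)_{\langle j,\vec t\rangle})$. Here $\langle\cdot\rangle$ is an injective primitive recursive coding of tuples.

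By induction on the evaluation, the new schema has the values $E[\sigma]\theta_d$, where $Y_j(\vec\alpha)\theta_d=u[(d)_{\langle j,\vec\alpha\rangle}]$. Every substitution admitted in $\cX[\cT]$ agrees with some $\theta_d$ on the finitely many variables of $E[\sigma]$. \qed
\end{proof}

\section{The Calculus and Its Call Graphs}\label{sec.calculus}

The underlying calculus $\mathrm{RPL}_0$ of~\cite{CLL} works on quantifier-free sequents. Its \emph{elimination rules} lead from $\Gamma\vdash\Delta,A\wedge B$ to $\Gamma\vdash\Delta,A$ or $\Gamma\vdash\Delta,B$, from $\Gamma\vdash\Delta,A\vee B$ to $\Gamma\vdash\Delta,A,B$, and from $\Gamma\vdash\Delta,\neg A$ to $A,\Gamma\vdash\Delta$. There are dual rules for the left side. The \emph{resolution rule} is
\[
\frac{\Gamma\vdash\Delta,A_1,\dots,A_\alpha\qquad B_1,\dots,B_\beta,\Pi\vdash\Lambda}
{\Gamma\theta,\Pi\theta\vdash\Delta\theta,\Lambda\theta}
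\]
where $\theta$ unifies all $A_i$ and $B_j$, which need not be atomic. As in the schematic rule of~\cite{CLL}, $\theta$ need not be most general. If $\theta$ is the identity we speak of a \emph{cut}.

An \emph{s-substitution} $\Theta$ is a finite set of bindings $X(\vec t)\ass u$ whose left sides have distinct values under every assignment. It may be preceded by a renaming of global variables. Its value $\Theta[\sigma]$ is an ordinary substitution.

\begin{definition}[call graph]
A \emph{call graph} $\cG$ has finitely many proof symbols, each with an arity, and among them a main symbol $\delta_0$. For each symbol $\delta$ of arity $l$ it has a partition of $\Nat^l$ into finitely many \emph{cells}, and for each cell a finite set of \emph{junctions} $(\delta',\vec t)$, where $\vec t$ are numeric terms in the $l$ parameters of $\delta$. If $\sigma$ lies in the cell, then $(\delta,\sigma)\Rightarrow(\delta',\vec t[\sigma])$ is a \emph{call}. For suitable well-orders of the sets $\Nat^l$, every call must either increase the arity, or preserve the arity and decrease the tuple.
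\end{definition}

The \emph{trace} of $(\delta,\sigma)$ is the tree of its iterated calls. It is finitely branching and well-founded, hence finite \cite[Theorem~1]{CLL}. From now on, $F$ is a formula schema with parameters among $\vec n=n_1,\dots,n_k$, where $k\geq1$, and $\nu$ ranges over $\Nat^k$.

\begin{definition}[refutation schema]\label{def.schema}
Let $\cG$ be a call graph whose main symbol has arity $k$. A \emph{(well-formed) refutation schema of $F$ over $\cG$} assigns to every proof symbol $\delta$ a sequent schema $S_\delta$, a finite partition of the parameter tuples of $\delta$, and for each cell $C$ of this partition a \emph{local derivation}. The latter is a finite tree of sequent schemata with an s-substitution at each binary inference. All these objects contain only the parameters of $\delta$. Each leaf is
\begin{itemize}
\item an \emph{input} $\vdash F(\vec t)$, or
\item an \emph{axiom}, obtained from a propositionally valid sequent in formula variables by substituting formula schemata, or
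\item a \emph{link} $S_{\delta'}(\vec t)$ labelled by $(\delta',\vec t)$.
\end{itemize}
Global variables of inputs and links may be renamed. For all $\sigma\in C$ we require:
\begin{enumerate}
\item The last sequent has the value $S_\delta[\sigma]$.
\item Each unary inference evaluates to an elimination rule or a repetition. Each binary inference with s-substitution $\Theta$ evaluates to a resolution with unifier $\Theta[\sigma]$.
\item For each link $(\delta',\vec t)$, $\cG$ has the call $(\delta,\sigma)\Rightarrow(\delta',\vec t[\sigma])$.
\end{enumerate}
Finally, $S_{\delta_0}$ is the empty sequent, and all inputs reached from $(\delta_0,\nu)$ by following links evaluate to variants of $F[\nu]$. We call $F$ \emph{refutable} if it has a refutation schema over some call graph.
\end{definition}

Repetitions are what the rules of~\cite{CLL} for folding and unfolding definitions become under evaluation. As in~\cite{CLL}, the partitions of the schema need not coincide with those of $\cG$, and not every junction has to be used.

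\begin{remark}
We have fixed the following readings of~\cite{CLL}. Refutations may use defined symbols which do not occur in $F$. The well-orders are chosen together with the call graph. An s-substitution acts on the values of schemata, as in the definition of s-unifiers there. We also admit four features used in the examples of~\cite{CLL}: terms as arguments of defined function symbols (these are also part of the language of~\cite{LL}), defined numeric symbols on the left side of a binding, renamings of global variables, and local derivations which are correct only on their cell.
\end{remark}

The last feature could be used very liberally. Our negative results allow this. The refutations we construct need only the familiar replacement of a parameter by a numeral or a successor term.

\begin{definition}[strict schema]
A refutation schema is \emph{strict} if its cells are primitive recursive and each local derivation has the following properties. All its inferences are resolutions, and they satisfy condition~2 for \emph{every} assignment. Its last sequent is literally $S_\delta$, except that parameters $m$ may be replaced by numerals or by terms $s^j(p^j(m))$.
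\end{definition}

\section{A Normal Form for Schematic Refutations}

In this section we reduce refutability to a property of the individual values of $F$. Their refutations may be chosen independently of each other, as long as one schema covers all their atoms.

\subsection{Plain Refutations}

\begin{definition}[plain refutation]
A \emph{plain refutation} of a formula $A$ is a finite sequence of formulas whose last member is propositionally unsatisfiable, and in which each member is $A$, a propositional consequence of earlier members, or a substitution instance of an earlier member. We say that $F$ \emph{has presentable refutations} if plain refutations of all $F[\nu]$ can be chosen such that the set of all their atoms is presentable.
\end{definition}

\begin{proposition}\label{prop.necessary}
If $F$ is refutable, then it has presentable refutations. In particular, it is unsatisfiable.
\end{proposition}

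\begin{proof}
Let $\cD$ be a refutation schema of $F$. Read a sequent as the disjunction of $\bot$, the negations of its left formulas, and its right formulas. Fix $\nu$ and start with $F[\nu]$. Only finitely many evaluated local derivations are reached from $(\delta_0,\nu)$. List them so that each precedes those which link to it, and list the sequents of each from the leaves to the root. Before the conclusion of a resolution, insert the instances of both premises under the unifier. Inputs, links and inserted sequents are instances of earlier members. All other sequents follow propositionally from earlier members. So this is a plain refutation.

Let $\cA$ be the set of atoms in the values of $F$ and of the finitely many formula schemata in $\cD$. Let $\cT$ consist of the values of the right sides of the bindings in $\cD$, together with all variables over the global variables of $\cD$. Every atom of our refutations lies in $\{P_0\}\cup\cA[\cT]$, which is presentable by Proposition~\ref{prop.closure}. \qed
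\end{proof}

For the converse we first break plain refutations into steps of finitely many kinds. We use seventeen tautologies $\tau_b(\xi_1,\xi_2,\xi_3)$. The first five are
\begin{align*}
\tau_1&=\xi_1\to\xi_1, & \tau_3&=(\xi_1\to\xi_2\wedge\xi_3)\to(\xi_1\to\xi_2),\\
\tau_2&=\xi_1\to(\xi_2\to\xi_1\wedge\xi_2), & \tau_4&=(\xi_1\to\xi_2\wedge\xi_3)\to(\xi_1\to\xi_3),
\end{align*}
\[
\tau_5=(\xi_1\wedge\xi_2\to\xi_3)\to\bigl((\xi_1\wedge\neg\xi_2\to\xi_3)\to(\xi_1\to\xi_3)\bigr).
\]
Write $A^1=A$ and $A^0=\neg A$. Then $\tau_6,\dots,\tau_{17}$ are the twelve formulas
\[
(\xi_1\to\xi_2^{\varepsilon})\to\bigl((\xi_1\to\xi_3^{\varepsilon'})\to(\xi_1\to E^{\varepsilon''})\bigr),
\]
where $E\in\{\neg\xi_2,\ \xi_2\wedge\xi_3,\ \xi_2\vee\xi_3\}$, $\varepsilon,\varepsilon'\in\{0,1\}$, and $\varepsilon''$ is the truth value of $E$ when $\xi_2,\xi_3$ have the values $\varepsilon,\varepsilon'$.

\begin{proposition}\label{prop.hilbert}
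Let $F$ have presentable refutations. Then there are presentable sets $\cU$ of formulas and $\cT$ of terms such that, for every $\nu$, there is a finite sequence in $\cU$ each of whose members is of one of the following \emph{kinds}:
\begin{description}
\item[kind $0$:] the formula $F[\nu]$;
\item[kind $b$, for $1\leq b\leq17$:] $\tau_b(A,B,C)$ with $A,B,C\in\cU$;
\item[kind $18$:] $A\{x\ass t\}$, where $A$ is an earlier member, $x,t\in\cT$, and the variable $x$ occurs in $A$ but not in $t$;
\item[kind $19$:] $B$, where $A$ and $A\to B$ are earlier members.
\end{description}
The last member is $\bot$ and is of kind $19$.
\end{proposition}

\begin{proof}
Let $\cA$ be the presentable set consisting of $P_0$ and the atoms of the given refutations, and let $Z$ be a new unary global variable. Let $\cT$ consist of the subterms of members of $\cA$ and all $Z(i)$. Let $\cC$ consist of the values of $F$ and all conjunctive normal forms over $\cA[\cT]$, with nonempty left-associated conjunctions and disjunctions. These sets are presentable by Proposition~\ref{prop.closure}.

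\emph{Substitutions.} Let $A_1,\dots,A_l$ be the refutation of $F[\nu]$, and let $A_i'$ be a conjunctive normal form of $A_i$ built from its atoms. Consider the sequence $F[\nu],A_1',\dots,A_l',\bot$. Suppose $A_i$ was obtained as $A_j\theta$, and let $x_1,\dots,x_m$ be the variables of $A_j'$. Before $A_i'$ insert the formulas obtained from $A_j'$ by successively applying
\[
\{x_1\ass Z(1)\},\dots,\{x_m\ass Z(m)\},\ \{Z(1)\ass x_1\theta\},\dots,\{Z(m)\ass x_m\theta\}.
\]
These are steps of kind~18, and they lead to $A_j'\theta$, which is propositionally equivalent to $A_i'$. Now all members lie in $\cC$. Each member after the first is of kind~18 or follows propositionally from earlier ones.

\emph{Propositional steps.} Let $B$ be a member of the latter sort, and let $K$ be the conjunction of the members before it in the sequence just constructed. We obtain $K$ by $\tau_2$ and modus ponens. It remains to derive the tautology $C=(K\to B)$, for then $B$ follows by a step of kind~19. We follow Kalm\'ar~\cite{Kal}.

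Let $R_1,\dots,R_N$ be the atoms of $C$. For $\varepsilon\in\{0,1\}^i$ with $0\leq i\leq N$, let
\[
M_\varepsilon=F[\nu]\wedge R_1^{\varepsilon_1}\wedge\dots\wedge R_i^{\varepsilon_i},
\]
associated to the left. Let $\varepsilon$ have length $N$. From $\tau_1,\tau_3,\tau_4$ we obtain $M_\varepsilon\to R_i^{\varepsilon_i}$ for all $i$. By induction on the subformulas $D$ of $C$, the tautologies $\tau_6,\dots,\tau_{17}$ yield $M_\varepsilon\to D^{\eta}$, where $\eta$ is the truth value of $D$ under $\varepsilon$. (For a negation, instantiate $\xi_2$ and $\xi_3$ by the same formula.) In particular we obtain $M_\varepsilon\to C$. By $\tau_5$ and downward induction on the length, we obtain $M_\varepsilon\to C$ for all shorter $\varepsilon$ as well. For the empty word this is $F[\nu]\to C$, and $C$ follows.

Every formula used has one of finitely many propositional shapes, filled with formulas $M_\varepsilon$ and subformulas of formulas $K\to B$. Here $K$ is a conjunction of members of $\cC$, and so is $M_\varepsilon$. By Proposition~\ref{prop.closure}, all these formulas and their subformulas, taken over all $\nu$, form a presentable set $\cU$. \qed
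\end{proof}

\subsection{A Call Graph with Two Proof Symbols}

We will address formulas by pairs $(q,b)$, where $b$ is a kind and $q$ codes the data of a step. The addresses of the premises are
\[
\pi_1(q)=\bigl((q)_1,\ (q)_2\bmod20\bigr),\qquad
\pi_2(q)=\bigl((q)_3,\ ((q)_4+1)\bmod20\bigr).
\]
Note that $\pi_1(0)=(0,0)$ and $\pi_2(0)=(0,1)$. The values $b\geq20$ are used to search for an address of $\bot$.

\begin{definition}[the call graph $\cG_g$]
Let $g\colon\Nat^k\to\Nat$. The call graph $\cG_g$ has the symbols $\delta_0$ of arity $k$ and $\delta_1$ of arity $k+2$. The only junction of $(\delta_0,\vec n)$ is $(\delta_1,\vec n,0,20)$. The cells and junctions of $(\delta_1,\vec n,q,b)$ are
\[
\begin{array}{l@{\qquad}l}
b\leq17: & \text{none},\\
b\in\{18,19\}: & (\delta_1,\vec n,\pi_i(q)),\ (\delta_1,\vec n,\pi_i(0))\quad\text{for }i=1,2,\\
b\geq20,\ q<g(\vec n): & (\delta_1,\vec n,q,19),\ (\delta_1,\vec n,q+1,20),\\
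b\geq20,\ q\geq g(\vec n): & (\delta_1,\vec n,q,19).
\end{array}
\]
\end{definition}

This is a call graph for every $g$. To see this, give $(\nu,q,b)$ the rank $(0,q,b)$ if $b\leq19$ and the rank $(1,\max(g(\nu)-q,0),0)$ otherwise. Every call from $\delta_1$ decreases the rank lexicographically. Ordering $\Nat^{k+2}$ by rank, and lexicographically within each rank, gives the required well-order.

\begin{theorem}\label{thm.normal}
For a formula schema $F$ the following are equivalent:
\begin{enumerate}
\item[(a)] $F$ is refutable.
\item[(b)] $F$ has presentable refutations.
\item[(c)] There is a computable $h\colon\Nat^k\to\Nat$, for which the relation $q<h(\nu)$ is primitive recursive, such that $F$ has a strict refutation schema over $\cG_g$ whenever $g(\nu)\geq h(\nu)$ for all but finitely many $\nu$.
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition~\ref{prop.necessary} gives (a)$\Rightarrow$(b), and taking $g=h$ gives (c)$\Rightarrow$(a). Assume (b), and take $\cU$ and $\cT$ from Proposition~\ref{prop.hilbert}.

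\emph{Schemata for formulas and substitutions.} Let $U_0(e)$ present $\cU$, and put $U(\vec n,0)=F$ and $U(\vec n,s(e))=U_0(e)$. Let $u(e)$ present $\cT$ and have the global variables $Y_1,\dots,Y_l$. Let $V_j$ be the V-term $Y_j((e)_2,(e)_3,\dots)$ with the appropriate number of arguments. Define $u_j$ by cases as $u((e)_1)$ if $(e)_0=j$, and as $V_j$ otherwise. Then $\Theta(e)=\{V_j\ass u_j\mid1\leq j\leq l\}$ is an s-substitution. Its value $\Theta[0]$ is the identity, and every $\{x\ass t\}$ with $x,t\in\cT$ is one of its values.

\emph{Enumerating derivable formulas.} We define formulas $L(\nu,q,b)$ for $b\leq19$ by recursion on $20q+b$. Put $L(\nu,q,0)=F[\nu]$ and
\[
L(\nu,q,b)=\tau_b\bigl(U[\nu,(q)_0],U[\nu,(q)_1],U[\nu,(q)_2]\bigr)\qquad(1\leq b\leq17).
\]
For the two remaining kinds we test whether $q$ codes a legal step.
\begin{itemize}
\item $(q,18)$ is \emph{correct} for $\nu$ if $\theta=\Theta[(q)_3]$ is idempotent, moves only variables of $L(\nu,\pi_1(q))$, and satisfies $L(\nu,\pi_1(q))\theta=U[\nu,(q)_0]$.
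\item $(q,19)$ is \emph{correct} for $\nu$ if $L(\nu,\pi_2(q))$ is the formula $L(\nu,\pi_1(q))\to U[\nu,(q)_0]$.
\end{itemize}
For $b\in\{18,19\}$ let $r_b=r_b(\nu,q)$ be $q$ if $(q,b)$ is correct for $\nu$, and $0$ otherwise. Put $L(\nu,q,b)=U[\nu,(r_b)_0]$. This is a course-of-values recursion on G\"odel numbers, so $r_{18}$, $r_{19}$ and the G\"odel number of $L$ are primitive recursive.

We have $L(\nu,\pi_1(0))=U[\nu,0]=F[\nu]$ and $L(\nu,\pi_2(0))=(F[\nu]\to F[\nu])$. Thus $(0,18)$ and $(0,19)$ are correct, and so $(r_b,b)$ is always correct. Consequently, for \emph{all} $\nu$ and $q$, and with $\theta=\Theta[(r_{18})_3]$,
\begin{gather}
L(\nu,\pi_1(r_{18}))\theta=L(\nu,q,18)=L(\nu,q,18)\theta,\label{eq.inst}\\
L(\nu,\pi_2(r_{19}))=\bigl(L(\nu,\pi_1(r_{19}))\to L(\nu,q,19)\bigr).\label{eq.mp}
\end{gather}

The numbers $(q)_0,\dots,(q)_4$ can be prescribed freely. By induction along the sequence of Proposition~\ref{prop.hilbert}, each member of kind $b$ therefore equals $L(\nu,q,b)$ for some $q$. Hence
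\[
h(\nu)=\min\{q\mid L(\nu,q,19)=\bot\}
\]
is total and computable. The relation $q<h(\nu)$ is primitive recursive, since it says that $L(\nu,q',19)\neq\bot$ for all $q'\leq q$.

\emph{The search.} Let $g\geq h$ outside a finite set $N\subseteq\Nat^k$. Let $\chi=\chi(\nu,q)$ be $1$ if $\nu\notin N$ and $q<h(\nu)$, and $0$ otherwise. This function is primitive recursive. For $b\geq20$ put $L(\nu,q,b)=\bot$ if $\chi=1$, and $L(\nu,q,b)=L(\nu,q,19)$ otherwise. By the definition of $h$,
\begin{equation}\label{eq.bot}
L(\nu,q,20)=\bot\qquad\text{if }\nu\notin N\text{ and }q\leq h(\nu).
\end{equation}
Distinguishing the two values of $\chi$, we obtain for all $\nu$, $q$ and $b\geq20$
\begin{equation}\label{eq.search}
L(\nu,q+\chi,19+\chi)=L(\nu,q,b).
\end{equation}
Definition by cases gives a defined atom $\hat L(\vec n,q,b)$ with the values $L(\nu,q,b)$. Indeed, each case is a fixed formula schema in $F$, $U$, $\bot$ and primitive recursive functions.

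\emph{The local derivations of $\delta_1$.} Let $S_{\delta_1}$ be $\vdash\hat L(\vec n,q,b)$. If $A$ and $B$ have the same value under every assignment, a cut with the axiom $B\vdash B$ \emph{converts} $\vdash A$ to $\vdash B$. We use the cells $b=0,\dots,b=19$ and $b\geq20$.
\begin{itemize}
\item For $b=0$, convert the input $\vdash F(\vec n)$ to $\vdash\hat L(\vec n,q,0)$.
\item For $b=j$ with $1\leq j\leq17$, convert the axiom
\[
\vdash\tau_j\bigl(U(\vec n,(q)_0),U(\vec n,(q)_1),U(\vec n,(q)_2)\bigr)
\]
to $\vdash\hat L(\vec n,q,j)$.
\item For $b=18$, use the resolution
\[
\frac{\vdash\hat L(\vec n,\pi_1(r_{18}))\qquad\hat L(\vec n,q,18)\vdash\hat L(\vec n,q,18)}{\vdash\hat L(\vec n,q,18)}
\]
of a link and an axiom, with the s-substitution $\Theta((r_{18})_3)$. It is correct by~\eqref{eq.inst}.
\item For $b=19$, let $A=\hat L(\vec n,\pi_1(r_{19}))$ and $B=\hat L(\vec n,q,19)$. Cut the links $\vdash A$ and $\vdash\hat L(\vec n,\pi_2(r_{19}))$ against the axiom $A,\,A\to B\vdash B$. This is correct by~\eqref{eq.mp}.
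\item For $b\geq20$, convert the link $\vdash\hat L(\vec n,q+\chi,19+\chi)$ to the sequent $\vdash\hat L(\vec n,q,s^{20}(p^{20}(b)))$, using~\eqref{eq.search}.
\end{itemize}

\emph{The local derivations of $\delta_0$.} The cells are $\Nat^k\setminus N$ and the singletons $\{\nu\}$ with $\nu\in N$. Let $\kappa$ be the primitive recursive map which is the identity outside $N$ and sends $N$ to a fixed tuple outside $N$. For the first cell, cut the link $\vdash\hat L(\kappa(\vec n),0,20)$ against the axiom $\bot\vdash$. By~\eqref{eq.bot} this is correct for every assignment.

For $\nu\in N$, unfold the sequence of Proposition~\ref{prop.hilbert} into a tree. Translate its steps as above, using the input $\vdash F(\nu)$, the concrete formulas and substitutions, and subderivations in place of links. A final cut with $\bot\vdash$ gives a derivation of the empty sequent without links or parameters.

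\emph{Well-formedness.} Since $r_b\in\{q,0\}$, the links for $b=18,19$ are calls of $\cG_g$. For $b\geq20$ the link leads to $(q,19)$ if $\chi=0$. If $\chi=1$ it leads to $(q+1,20)$, and then $q<h(\nu)\leq g(\nu)$. Both are calls of $\cG_g$. The link of $\delta_0$ is a call because $\kappa(\nu)=\nu$ on its cell. All links pass $\nu$ on unchanged, so all inputs reached from $(\delta_0,\nu)$ evaluate to $F[\nu]$. The schema is strict by construction. \qed
\end{proof}

\begin{remark}
The evaluated unifiers above are idempotent and involve only variables of the resolved formulas, in keeping with the normality condition of~\cite{CLL}. That paper also asks for \emph{regular} derivations, in which the two subderivations of a resolution share no global variable. To achieve this, give each leaf its own copy of the global variables, with the rightmost leaf keeping the originals. Then begin each unifier by renaming the copy used in the left premise to the copy used in the right premise.
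\end{remark}

\section{Completeness and Incompleteness}

\subsection{Schemata with Equality Axioms}

Let $\approx$ be a binary predicate symbol. The formula $\Eq(F)$ is the conjunction of reflexivity, symmetry and transitivity of $\approx$ and the congruence axioms
\[
\textstyle\bigwedge_i x_i\approx y_i\to f(\vec x)\approx f(\vec y),\qquad
\bigwedge_i x_i\approx y_i\wedge P(\vec x)\to P(\vec y).
\]
These are taken for $\approx$ and for the finitely many ordinary symbols of positive arity in $F$ and its definitions. The calculus itself has no special rule for $\approx$.

\begin{theorem}\label{thm.eq}
If $F\wedge\Eq(F)$ is unsatisfiable, then it has a strict refutation schema over a call graph with two proof symbols and primitive recursive cells. In particular, if $\approx$ does not occur in $F$ or its definitions, then $F$ is unsatisfiable if and only if $F\wedge\Eq(F)$ is refutable.
\end{theorem}

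\begin{proof}
For the first claim it suffices, by Theorem~\ref{thm.normal} with $g=h$, to construct presentable refutations. Fix $\nu$ and let $A=F[\nu]\wedge\Eq(F)$. By Herbrand's theorem there are ground instances $A\theta_1,\dots,A\theta_m$, over the symbols of $A$ and a fixed constant, whose conjunction is propositionally unsatisfiable. List the distinct terms occurring in them as $t_1,\dots,t_N$, each after its proper subterms.

Let $Y$ be a new unary global variable, the same for all $\nu$, and write $y_{t_j}$ for $Y(j)$. For a listed term $t=f(v_1,\dots,v_\alpha)$, where $\alpha\geq0$, let $t^\flat=f(y_{v_1},\dots,y_{v_\alpha})$. Put
\[
D_0=\neg\bot,\qquad D_j=D_{j-1}\wedge t_j^\flat\approx y_{t_j}.
\]
Let $\theta_i'$ send each variable $x$ of $A$ to $y_{x\theta_i}$. Let $\cT_\nu$ consist of the subterms of the formulas $A\theta_i'$ and all $y_{t_j}$ and $t_j^\flat$. Let $\cK$ be the finite set of all instances of $\Eq(F)$ by terms in $\cT_\nu$. Our refutation begins with $A$, the formulas $A\theta_i'$, $\Eq(F)$, and the members of $\cK$.

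We claim that $\neg D_N$ follows propositionally. Suppose that a valuation $I$ satisfies all these formulas and also $D_N$. For a subterm $u$ of some $A\theta_i'$, let $u^*$ result from replacing each $y_t$ by $t$. This is a listed term. We show by induction on $u$ that $I$ satisfies $u\approx y_{u^*}$.
\begin{itemize}
\item If $u=y_t$, this is reflexivity.
\item If $u$ is a constant, it is a conjunct of $D_N$.
\item If $u=f(u_1,\dots,u_\alpha)$, the induction hypothesis and congruence give $u\approx(u^*)^\flat$. The claim follows from $D_N$ by transitivity.
\end{itemize}
By symmetry and congruence, each atom $P(u_1,\dots,u_\alpha)$ of $A\theta_i'$ has the same truth value as $P(y_{u_1^*},\dots,y_{u_\alpha^*})$. Define a valuation $J$ on atoms with listed arguments by
\[
J(P(v_1,\dots,v_\alpha))=I(P(y_{v_1},\dots,y_{v_\alpha})).
\]
Then $J$ satisfies every $A\theta_i$. This contradiction proves the claim.

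We now remove the conjuncts of $D_N$, beginning with the last. The variable $y_{t_j}$ occurs neither in $D_{j-1}$ nor in $t_j^\flat$. Substituting $t_j^\flat$ for it in $\neg D_j$ gives $\neg(D_{j-1}\wedge t_j^\flat\approx t_j^\flat)$. Together with $\cK$, this implies $\neg D_{j-1}$ propositionally. We end with $\neg D_0$, which is propositionally unsatisfiable.

Let $\cT=\bigcup_\nu\cT_\nu$. Each member of $\cT$ is a variable $Y(j)$, or one of finitely many function symbols applied to such variables, or a subterm of a value of $F\wedge\Eq(F)$ with its variables replaced by such variables. So $\cT$ is presentable by Proposition~\ref{prop.closure}. Apart from $P_0$ and the atoms of $A$, each atom of our refutations has one of finitely many predicate symbols. Each of its arguments lies in $\cT$ or is one of finitely many function symbols applied to members of $\cT$. Hence the set of all these atoms is presentable.

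For the second claim, a model of $F[\nu]$ expands to a model of $F[\nu]\wedge\Eq(F)$ by interpreting the new symbol as identity. So $F$ is unsatisfiable if and only if $F\wedge\Eq(F)$ is. Now apply the first claim and Proposition~\ref{prop.necessary}. \qed
\end{proof}

\subsection{Schemata without Equality Axioms}\label{sec.incomplete}

\begin{proposition}\label{prop.unary}
An unsatisfiable schema $F$ is refutable if its values contain no variables, or if all ordinary function symbols in $F$ and its definitions are at most unary.
\end{proposition}

\begin{proof}
We verify condition (b) of Theorem~\ref{thm.normal}. In the first case $F[\nu]$ is itself a plain refutation. In the second case, Herbrand's theorem gives a plain refutation consisting of $F[\nu]$, some ground instances, and $\bot$. So it suffices to present the ground terms over finitely many constants and unary symbols $f_1,\dots,f_l$. Define $\hat g(z;i)$ by cases as $f_i(z)$ if $1\leq i\leq l$, and as $z$ otherwise. Put
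\[
\hat w(z;e,0)=z,\qquad\hat w(z;e,s(m))=\hat g(\hat w(z;e,m);(e)_m).
\]
Every ground term is a value of $\hat w(c;e,m)$ for one of the constants $c$. \qed
\end{proof}

We return to the schema $H(n)$ and the terms $T_\nu$ of Section~\ref{sec.example}.

\begin{proposition}\label{prop.forced}
Every plain refutation of $H[\nu]$ contains $T_\nu$ as a subterm.
\end{proposition}

\begin{proof}
We consider valuations of all atoms, including those with variables or with further symbols. An atom of the form $P(f(w,t))$ has the term $w$ as its \emph{context}; other atoms have no context. A \emph{clause instance} is a substitution instance of $C_1$, $C_2$ or $C_3[\nu]$. All atoms of a clause instance have the same context. Call a valuation \emph{good} if it satisfies all clause instances whose context is not $T_\nu$.

Let $I_0$ make exactly the atoms $Q(w,\hat c[d],u,T(d,u))$ true, where $d\in\Nat$ and $w,u$ are arbitrary terms. It satisfies all instances of $C_1$ and $C_2$. It falsifies an instance of $C_3[\nu]$ only if the context is $T_\nu$. So $I_0$ is good.

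Suppose that $T_\nu$ does not occur in some plain refutation. We show by induction that each member is true under every good valuation. This is impossible for the last member. The claim holds for $H[\nu]$, whose context is a variable, and it is preserved by propositional consequence.

Let the member $B\theta$ be obtained from $B$, and let $I$ be good. Define
\[
I'(R)=\begin{cases}
I_0(R)&\text{if the atom $R$ has a context $w$ with }w\theta=T_\nu,\\
I(R\theta)&\text{otherwise.}
\end{cases}
\]
Let $K$ be a clause instance with context $w\neq T_\nu$. If $w\theta=T_\nu$, then $I'(K)=I_0(K)$, which is true. Otherwise $K\theta$ is a clause instance with context $w\theta\neq T_\nu$, so $I'(K)=I(K\theta)$ is true. Hence $I'$ is good, and it satisfies $B$ by the induction hypothesis. Since $T_\nu$ does not occur in $B\theta$, no atom of $B$ falls under the first case. Therefore $I(B\theta)=I'(B)$ is true. \qed
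\end{proof}

\begin{definition}[register number]
A \emph{program} works on initially empty registers which hold terms. Each instruction overwrites one register with a variable, with the content of a register, or with $f(t_1,\dots,t_\alpha)$, where $f$ is any function symbol of arity $\alpha\geq0$ and the $t_i$ are current contents of registers. The \emph{register number} $\reg(t)$ is the least number of registers of a program which stores $t$ at some time.
\end{definition}

\begin{proposition}\label{prop.reg}
The register number is bounded on every presentable set of terms, whereas $\reg(T_\nu)\geq\nu+1$.
\end{proposition}

\begin{proof}
For each term schema $u$ we find a number $\rho(u)$ with the following property. If terms for the placeholders are held in registers, then every value of $u$, with these terms substituted, can be computed by writing to only $\rho(u)$ further registers. We use the same induction as in Proposition~\ref{prop.closure}(3).

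One register suffices for a V-term or placeholder. For $f(u_1,\dots,u_\alpha)$, compute and save the arguments one after another, which needs at most $\alpha+1+\max_i\rho(u_i)$ registers. For $\hat f(\vec X;u_1,\dots,u_\alpha;\vec t)$, save the arguments in the same way and compute the value of $u_B$ into one more register. For each step of the recursion, compute the appropriate value of $u_S$ with this register as $z_0$, and copy the result back into it. This needs at most
\[
\alpha+1+\max\{\rho(u_1),\dots,\rho(u_\alpha),\rho(u_B),\rho(u_S)\}
\]
registers, whatever the values of the parameters. This proves the first claim.

For the second, let $u_\epsilon=a$, $u_{\lambda0}=f(u_\lambda,a)$ and $u_{\lambda1}=f(u_\lambda,a')$. For binary words $\lambda$ of length at most $\nu$ put $t_\lambda=T(\nu-|\lambda|,u_\lambda)$. Then $t_\epsilon=T_\nu$, and $t_\lambda=f(t_{\lambda0},t_{\lambda1})$ if $|\lambda|<\nu$. These terms are pairwise distinct. For words of equal length this holds because $\lambda\mapsto u_\lambda$ and $T(d,\cdot)$ are injective. For words of different length, count the occurrences of $f$ on the branch which always enters the second argument. There are at most $2$ if $|\lambda|=\nu$, and exactly $\nu-|\lambda|+2$ otherwise.

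We now use the argument of Paterson and Hewitt~\cite{PH}. Say that the node $\lambda$ carries a pebble while some register holds $t_\lambda$. In a program which stores $T_\nu$, consider the first instruction after which every path from the root to a leaf carries a pebble. Choose a path which was free of pebbles before it. The instruction puts exactly one pebble on this path. An inner node without a pebble can receive one only if both its children carry pebbles, so the new pebble lies on the leaf. The inner nodes of the path are still free. Hence each of the $\nu$ disjoint subtrees branching off the path contains a pebble, and $\nu+1$ different terms are held at once. \qed
\end{proof}

\begin{theorem}\label{thm.arity}
The schema $H(n)$ is unsatisfiable but not refutable. More generally, let $\Sigma$ be a signature of ordinary symbols which contains a constant and a predicate symbol of positive arity. Then all unsatisfiable formula schemata over $\Sigma$ are refutable if and only if all function symbols of $\Sigma$ are at most unary.
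\end{theorem}

\begin{proof}
We saw in Section~\ref{sec.example} that $H(n)$ is unsatisfiable. If it were refutable, then $\{T_\nu\mid\nu\in\Nat\}$ would be presentable by Propositions~\ref{prop.necessary}, \ref{prop.forced} and~\ref{prop.closure}(3). This contradicts Proposition~\ref{prop.reg}.

If $\Sigma$ has a function symbol $f$ of arity at least two, read $f(u,v)$ as $f(u,v,a,\dots,a)$ and $P(u)$ as $P(u,a,\dots,a)$. The proofs of Propositions~\ref{prop.forced} and~\ref{prop.reg} are unchanged, so we obtain a counterexample over $\Sigma$. The other direction is Proposition~\ref{prop.unary}. \qed
\end{proof}

\begin{remark}
The only property of call graphs used in Proposition~\ref{prop.necessary} is that evaluation terminates. So $H(n)$ remains unrefutable if call graphs are replaced by any other terminating discipline for links, such as terminating point transition systems~\cite{CLL21,LLM26}.
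\end{remark}

\section{Fixing the Call Graph}

\begin{definition}[universal call graph]
A call graph with main symbol of arity $k$ is \emph{universal} if every refutable schema with parameters among $n_1,\dots,n_k$ has a refutation schema over it.
\end{definition}

A universal call graph thus serves all unsatisfiable schemata covered by Theorem~\ref{thm.eq} and Proposition~\ref{prop.unary}. A function $d\colon\Nat\to\Nat$ is \emph{dominant} if, for every total computable $\psi$, we have $d(m)\geq\psi(m)$ for all but finitely many $m$. Martin's theorem~\cite{Mar} states that a set $O\subseteq\Nat$ computes a dominant function if and only if $\emptyset''\leq_T O'$. We call such sets \emph{high}.

\begin{proposition}\label{prop.dominant}
Let $\cG$ be universal, and let $d(m)$ be the height of the trace of $(\delta_0,m,0,\dots,0)$. Then $d$ is dominant.
\end{proposition}

\begin{proof}
Let $\psi$ be total and computable. Take a deterministic counter machine~\cite{Min} which halts on every input $m$ after at least $m^{\psi(m)+1}$ steps. For instance, let it compute this number in an initially empty counter.

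We use the usual Horn encoding, with a constant $a$, a unary symbol $f$ for counter values, and a predicate symbol $R_i$ for each state. An increment which leads from state $i$ to state $j$ gives the clause $R_i(\dots,x,\dots)\to R_j(\dots,f(x),\dots)$. A test with decrement gives the two clauses
\[
R_i(\dots,a,\dots)\to R_j(\dots,a,\dots),\qquad R_i(\dots,f(x),\dots)\to R_{j'}(\dots,x,\dots).
\]
Let $F$ be the conjunction of these clauses, the clause $\neg R_{\mathrm{halt}}(\vec x)$, and the schematic atom $R_{\mathrm{start}}(f^{n_1}(a),a,\dots,a)$. Let $c$ be the number of its clauses. The schema $F$ is unsatisfiable, hence refutable by Proposition~\ref{prop.unary}. So it has a refutation schema $\cD$ over $\cG$.

Fix $\nu=(m,0,\dots,0)$, and let $B_0,\dots,B_N$ be the ground atoms describing the run on input $m$. They are distinct because the machine is deterministic and halts. In a propositionally unsatisfiable set of instances of $F[\nu]$, every $\neg B_j$ must be the negative literal of some clause. Otherwise the valuation which makes exactly $B_0,\dots,B_j$ true satisfies the set. Such a set therefore has at least $N/c$ members.

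Let $l\geq2$ bound the number of leaves of each local derivation of $\cD$. Consider a pair $(\delta,\sigma)$ reached from $(\delta_0,\nu)$ by links, whose trace has height $i$. Then $S_\delta[\sigma]$ follows propositionally from at most $l^{i+1}$ instances of $F[\nu]$. This is seen by induction on $i$. Each leaf needs at most $l^i$ instances. A unary inference needs no new ones. For a resolution, apply the unifier to the instances used for the two premises.

For the empty sequent we obtain $m^{\psi(m)+1}\leq N\leq c\,l^{d(m)+1}$. If $m\geq cl$, the right side is at most $m^{d(m)+1}$, and so $d(m)\geq\psi(m)$. \qed
\end{proof}

\begin{theorem}\label{thm.high}
Let $k\geq1$ and $O\subseteq\Nat$. There is a universal call graph for $k$ parameters whose cells are computable in $O$ if and only if $O$ is high. In that case there is one with two proof symbols over which all the refutation schemata can be chosen strict. In particular, some universal call graph has cells computable in the halting problem, and none has only decidable cells.
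\end{theorem}

\begin{proof}
If the cells of a call graph are computable in $O$, then so are its traces. If the graph is universal, then $O$ is high by Proposition~\ref{prop.dominant} and Martin's theorem.

Conversely, let $O$ be high, let $d$ be a dominant function computable in $O$, and put $g(\nu)=d(\max\nu)$. The cells of $\cG_g$ are computable in $O$. Let $F$ be refutable, and take $h$ from Theorem~\ref{thm.normal}. The function $m\mapsto\max\{h(\nu)\mid\max\nu\leq m\}$ is computable. Hence $g(\nu)\geq h(\nu)$ for all but finitely many $\nu$, and $F$ has a strict refutation schema over $\cG_g$. The last sentence follows because $\emptyset'$ is high and $\emptyset$ is not. \qed
\end{proof}

The oracle enters only the call graph, which certifies termination. The strict refutation schemata themselves are evaluated by an ordinary algorithm. For an effectively given family of problems, no oracle is needed.

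\begin{corollary}
Let $F_0,F_1,\dots$ be a computable sequence of unsatisfiable schemata with parameters among $n_1,\dots,n_k$. There is a single call graph with primitive recursive cells over which every $F_i\wedge\Eq(F_i)$ has a strict refutation schema.
\end{corollary}

\begin{proof}
The presenting schemata in the proofs of Theorem~\ref{thm.eq} and Proposition~\ref{prop.hilbert} are obtained from $F_i$ by the effective operations of Proposition~\ref{prop.closure}. So the functions $h_i$ given by Theorem~\ref{thm.normal} for $F_i\wedge\Eq(F_i)$ are computable uniformly in $i$. Let $g(\nu)$ be the running time of a counter machine which computes $\max\{h_i(\nu)\mid i\leq\max\nu\}$ in an initially empty counter. Then $q<g(\nu)$ is primitive recursive, and $g(\nu)\geq h_i(\nu)$ whenever $\max\nu\geq i$. Apply Theorem~\ref{thm.normal} to $\cG_g$. \qed
\end{proof}

\section{Future Work and Applications}

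For interactive proof analysis, Theorem~\ref{thm.eq} guarantees that an unsatisfiable formula schema has a refutation schema once the equality axioms are present. Theorem~\ref{thm.arity} shows that stronger recursion on proofs cannot give this guarantee by itself.

Our refutations enumerate derivations, so they reveal little about the mathematical content of the refuted formula. It would be useful to know when natural and short refutation schemata exist. We also leave open which schemata are refutable without auxiliary defined symbols, and which are refutable when the well-orders of the call graph must be lexicographic. The schema $H(n)$ is unrefutable under both restrictions, but our completeness proofs do not cover them.

\end{document}
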